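# THE NUMBER OF PAYOFFS NEEDED TO FIND AN EQUILIBRIUM POINT OF A GAME WITH A MINTY SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raupp and Sosa (2006) apply a cutting plane method to equilibrium problems, including Nash games, that have a dual (Minty) solution. For a finite game their oracle returns expected payoffs. We study how many entries of the payoff table must be read instead, for $n$ players with two actions each and payoffs in $[0,1]$. If a Minty solution exists, a randomized algorithm finds an $\epsilon$-Nash equilibrium with $O(n^4\epsilon^{-1}\log^2(n/\epsilon))$ queries to pure profiles. For small $\epsilon$ and $n\ge8\log_2(1/\epsilon)$, every randomized algorithm needs $\Omega(\epsilon^{-1}/\log^7(1/\epsilon))$ queries. This holds even under all the assumptions of Raupp and Sosa, with a unique equilibrium that is pure and strict. For potential games with a Minty solution, $O(n^3\log^3(n/\epsilon))$ expected queries suffice, and $\Omega(\log(1/\epsilon)/(\log\log(1/\epsilon))^2)$ are necessary when $n$ exceeds a constant multiple of $\log\log(1/\epsilon)$.

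**Keywords.** Equilibrium problems, Minty condition, Nash equilibria, cutting planes, query complexity.

**Mathematics Subject Classification.** 90C33, 91A10, 68Q17.

## 1. INTRODUCTION

Consider a game with $n$ players, each having the actions $0$ and $1$. Player $i$ has a loss function $f_i:V\to[0,1]$ on the set $V=\{0,1\}^n$ of pure profiles. We extend $f_i$ by expectation to the set $K=[0,1]^n$ of mixed profiles. The Nash equilibria are the solutions of

$$(EP)\qquad\text{find }\bar x\in K\ \text{ such that }\ f(\bar x,y)\ge0\quad\forall y\in K,$$

where $f$ is the Nikaido–Isoda function

$$f(x,y)=\sum_{i=1}^n\big(f_i(y_i,x_{-i})-f_i(x)\big)=T(x)^T(y-x),\qquad T_i(x)=f_i(1,x_{-i})-f_i(0,x_{-i}).\tag{1}$$

Let $S=\{x\in K: f(y,x)\le0\ \ \forall y\in K\}$ be the set of Minty solutions. Raupp and Sosa [10] treat general equilibrium problems under four assumptions:

- A1. $S\neq\emptyset$;
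- A2. $f$ is bounded above, vanishes on the diagonal, is upper semicontinuous in its first argument, and is convex and lower semicontinuous in its second;
- A3. an oracle tests whether $x$ minimizes $f(x,\cdot)$, and otherwise returns a subgradient, here $T(x)$;
- A4. if $f(\bar x,x^*)=0$ with $\bar x\in K$ and $x^*\in S$, then $\bar x$ solves EP.

For their analytic center method they state a bound of order $n^2L^2/\epsilon^2$ oracle calls, up to logarithms, where $L$ bounds $\|T\|$. The games for which they verify A4 are the additive ones [10, Lem. 4.1(c)]. In an additive game every player has a dominant action, and $n+1$ payoff evaluations find these actions.

The oracle A3 hides a cost, since $T_i(x)$ is an average over $2^{n-1}$ pure profiles. We ask how far beyond additive games the assumptions A1 and A4 remain useful when this cost is counted. A *query* is a pure profile $y\in V$, and its answer is $(f_1(y),\dots,f_n(y))$.

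With the oracle A3 the problem is easy. Anagnostides *et al.* [2] solve Lipschitz variational inequalities under A1 in time polynomial in $n$ and $\log(1/\epsilon)$. Their application to games with many players assumes that expected payoffs can be computed efficiently. Their oracle lower bounds concern approximate Minty solutions, not approximate equilibria.

For queries without A1, an $\epsilon$-Nash equilibrium requires exponentially many queries for some constant $\epsilon$; see Babichenko [3] and Rubinstein [11]. Hart and Nisan [7] proved an exponential randomized lower bound for exact correlated equilibria. Approximate correlated equilibria can be found with $O(\epsilon^{-2}\log n)$ queries [5]. Aldous [1] proved an exponential bound for local minimization on the cube, that is, for pure equilibria of potential games. These lower bounds do not impose A1.

We obtain the following results, where $\epsilon$ is sufficiently small in the lower bounds.

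- a) *Lower bound.* If $n\ge8\log_2(1/\epsilon)$, every randomized algorithm needs $\Omega(\epsilon^{-1}/\log^7(1/\epsilon))$ queries to find an $\epsilon$-Nash equilibrium under A1–A4. In the hard games the only coarse correlated equilibrium is a strict pure equilibrium. Finding it takes $\Omega(2^{n/8}/n^2)$ queries, although the payoffs have $O(n)$ bits.
- b) *Matching exponent.* Under A1 alone, $O(n^4\epsilon^{-1}\log^2(n/\epsilon))$ queries suffice with probability $2/3$. By comparison, estimating a single $T(x)$ to accuracy $\epsilon$ by a sample mean takes order $\epsilon^{-2}$ queries.
- c) *Potential games.* Under A1, a pure $\epsilon$-Nash equilibrium of a potential game is found with $O(n^3\log^3(n/\epsilon))$ expected queries. Under A1–A4, $\Omega(\log(1/\epsilon)/(\log\log(1/\epsilon))^2)$ queries are still necessary if $n\ge C\log\log(1/\epsilon)$, for an absolute constant $C$.

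Thus, in terms of payoffs read, the dependence $\epsilon^{-2}$ can be lowered to $\epsilon^{-1}$ and, up to logarithms, no further. In particular, the assumption on expected payoffs in [2] cannot be replaced by access to pure payoffs.

Several ideas come from earlier work. Encoding a flow on a cube in a game is due to Hart and Nisan [7], hiding a trajectory goes back to Aldous [1], and the use of strict cuts when $S$ has empty interior is taken from [2]. The new step in a) is to group the players in pairs, so that an arbitrary flow enters the Minty inequality only through its divergence. We then hide the sink of the flow behind a random circulation.

Section 2 contains the cutting plane estimate. Section 3 introduces a quantitative form of A4. The lower bounds are proved in Section 4 and the algorithms are analyzed in Section 5. Section 6 lists what remains open.

### 1.1. NOTATIONS

For $y\in V$, the profile $y^i$ is $y$ with the $i$th action changed, and $d(\cdot,\cdot)$ is the Hamming distance. For $x\in K$, $\mu_x$ is the product distribution on $V$ with mean $x$. Throughout, $0<\epsilon\le1/2$.

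A distribution $\nu$ on $V$ is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE) if $\mathbb E_{Y\sim\nu}[f_i(Y)-f_i(a,Y_{-i})]\le\epsilon$ for all $i$ and all $a\in\{0,1\}$. A point $x$ is an *$\epsilon$-Nash equilibrium* if $\mu_x$ is an $\epsilon$-CCE. It is an *$\epsilon$-solution* if $f(y,x)<\epsilon$ for all $y\in K$, which is the inequality required in [10, Def. 3.6]. An *$\epsilon$-answer* is an object of any of these three kinds.

The game is a *potential game* [9] if some $u:V\to\mathbb R$ satisfies $f_i(y)-f_i(y^i)=u(y^i)-u(y)$ for all $i$ and $y$.

## 2. CENTER OF GRAVITY

For $y\in V$ and $x\in K$, formula (1) reads

$$f(y,x)=\sum_{i=1}^n|x_i-y_i|\,\big(f_i(y^i)-f_i(y)\big).\tag{2}$$

Hence $|f(y,x)|\le n$, and $n+1$ queries determine the affine function $f(y,\cdot)$.

Fix $0<\theta<1/3$ and start from $P=[\theta,1-\theta]^n$. Let $p$ denote the center of gravity of the current set $P$. A *cut* is a profile $y\in V$ with $f(y,p)>3n\theta$. To apply it is to replace $P$ by $\{x\in P:f(y,x)\le f(y,p)\}$.

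**Lemma 2.1.** *Under A1, at most $J:=\lfloor3n\ln(1/\theta)\rfloor$ cuts can be applied in succession.*

*Proof.* Take $x^*\in S$. The cube $(1-3\theta)x^*+3\theta[1/3,2/3]^n$ has volume $\theta^n$ and lies in the initial set. On this cube $f(y,\cdot)\le3n\theta$ for every $y\in V$, so no cut removes any of its points. By Grünbaum's theorem [6], a half-space whose boundary passes through the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume. After $j$ cuts we therefore have $\theta^n\le(1-1/e)^j$, and so $j\le3n\ln(1/\theta)$. $\square$

## 3. EQUILIBRIUM PROBLEMS WITH A MARGIN

Since $T_i(y)$ does not depend on $y_i$, the function $f(\cdot,x)$ is affine in each coordinate separately. Therefore

$$f(y,x)=\mathbb E_{Y\sim\mu_y}f(Y,x)\qquad\forall x,y\in K.\tag{3}$$

**Definition 3.1.** A game has *margin* $\gamma\in\,]0,1]$ at $x^*\in V$ if $f(y,x^*)\le-\gamma$ for all $y\in V\setminus\{x^*\}$.

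This is a quantitative form of the global variational stability of [8].

**Lemma 3.2.** *Suppose that a game has margin $\gamma$ at $x^*$. Then:*

- a) *every $\epsilon$-solution $x$ satisfies $\|x-x^*\|_\infty<2\epsilon/\gamma$;*
- b) *every $\epsilon$-CCE $\nu$ satisfies $\nu(\{x^*\})\ge1-n\epsilon/\gamma$;*
- c) *A1–A4 hold, $S=\{x^*\}$, and $x^*$ is a strict Nash equilibrium and the only exact CCE.*

*Proof.* By (3), for all $y\in K$,

$$f(y,x^*)\le-\gamma\big(1-\mu_y(\{x^*\})\big)\le-\gamma\|y-x^*\|_\infty.\tag{4}$$

a) For $y=(x+x^*)/2$ we have $f(y,x)=-f(y,x^*)\ge\gamma\|x-x^*\|_\infty/2$.

b) Adding the inequalities for the deviations $a=x_i^*$ gives $n\epsilon\ge-\mathbb E_\nu f(Y,x^*)\ge\gamma(1-\nu(\{x^*\}))$.

c) By (4) and the computation in a), $S=\{x^*\}$. The margin condition at the neighbors of $x^*$ says that $x^*$ is a strict equilibrium. By (4), $f(\bar x,x^*)=0$ forces $\bar x=x^*$, which gives A4. Assumptions A2 and A3 are immediate from (1), and uniqueness follows from b). $\square$

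**Lemma 3.3.** *Let an $n_0$-player game have margin $\gamma$ at $x^*$. Enlarge it to $n\ge n_0$ players by giving each new player the loss $y_i$. The enlarged game has margin $\gamma$, and it is a potential game if the original one is. If $\epsilon\le\gamma/(4n_0)$, then $x^*$ can be read from any $\epsilon$-answer for the enlarged game without further queries.*

*Proof.* The first two claims follow from the definitions, with the new coordinates of $x^*$ equal to $0$. An $\epsilon$-solution rounds to $x^*$ by Lemma 3.2 a). The marginal of an $\epsilon$-CCE on the first $n_0$ players is an $\epsilon$-CCE of the original game. By Lemma 3.2 b), it gives mass at least $3/4$ to $x^*$. $\square$

A query to the enlarged game is answered by one query to the original game. It therefore suffices to prove lower bounds for finding $x^*$ with $n_0$ players. We do so for deterministic algorithms and a random game. Averaging over the random choices of an algorithm then gives the randomized bounds.

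## 4. LOWER BOUNDS

### 4.1. A HIDDEN SINK

Let $m\ge2$ and $\Sigma=\{-1,1\}^m$, and let $\sigma^r$ be $\sigma$ with its $r$th sign changed. A *flow* is a function $\varphi$ on ordered pairs of adjacent vertices such that $\varphi(\sigma,\sigma')=-\varphi(\sigma',\sigma)$. Its divergence is
$$\operatorname{div}\varphi(\sigma)=\sum_{r=1}^m\varphi(\sigma,\sigma^r).$$

A walk defines a flow by sending one unit along each of its steps. Let $\pi(a,b)$ be the flow of the path from $a$ to $b$ that corrects the coordinates in increasing order. Its divergence is $\mathbf 1_a-\mathbf 1_b$. For each two-dimensional face $F$, let $\partial F$ be the unit flow around $F$ in a fixed direction.

Put $o=(1,\dots,1)$ and $A=400m^22^m$. Choose $z\in\Sigma$ and integers $\xi_F\in[-A,A]$ uniformly and independently, and define

$$\varphi_{z,\xi}=\sum_{a\in\Sigma}\pi(a,o)+2^m\pi(o,z)+\sum_F\xi_F\,\partial F.$$

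Each edge lies in $m-1$ faces, so

$$\operatorname{div}\varphi_{z,\xi}=1-2^m\mathbf 1_z,\qquad|\varphi_{z,\xi}|\le2^{m+1}+(m-1)A\le400m^32^m.\tag{5}$$

A *probe* at a vertex returns the flow on all edges incident to it.

**Lemma 4.1.** *A deterministic algorithm that makes at most $M$ adaptive probes of $\varphi_{z,\xi}$ probes $z$ with probability at most $1/100+2(m+1)M2^{-m}$.*

*Proof.* Draw two further independent uniform vertices $w$ and $z'$. Set
$$\varphi=\varphi_{z,\xi},\qquad\varphi'=\varphi+2^m\big(\pi(z,w)+\pi(w,z')\big).$$

We first compare $\varphi'$ with $\varphi_{z',\xi}$. The flow
$$\pi(o,z)+\pi(z,w)+\pi(w,z')-\pi(o,z')$$
comes from a closed walk of length at most $4m$. Write this walk as the list of coordinates that it changes. The list can be sorted by at most $8m^2$ exchanges of adjacent distinct entries, and each exchange changes the flow by some $\pm\partial F$. Every coordinate occurs an even number of times, so the sorted walk has zero flow.

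The closed walk therefore has flow $\sum_Fc_F\partial F$, with integers $c_F$ that depend only on $(z,w,z')$ and satisfy $\sum_F|c_F|\le8m^2$. It follows that $\varphi'=\varphi_{z',\,\xi+2^mc}$. Given $(z,w,z')$, the total variation distance between the laws of $\xi+2^mc$ and $\xi$ is at most

$$\frac{8m^22^m}{2A+1}\le\frac1{100}.\tag{6}$$

Let $\Gamma_1$ and $\Gamma_2$ be the vertex sets of the paths from $z$ to $w$ and from $w$ to $z'$. A probe outside $\Gamma_1\cup\Gamma_2$ has the same answer for $\varphi$ and $\varphi'$. So the two runs coincide up to and including the choice of their first probe in $\Gamma_1\cup\Gamma_2$. Consequently, if the run on $\varphi$ probes $z$, then either the run on $\varphi$ probes $\Gamma_2$ or the run on $\varphi'$ probes $\Gamma_1$.

On a path between independent uniform vertices, the vertex reached after treating the first $r$ coordinates is uniform, for each $0\le r\le m$. A fixed vertex thus lies on such a path with probability at most $(m+1)2^{-m}$. Since $\Gamma_2$ is independent of $\varphi$, the first event has probability at most $(m+1)M2^{-m}$. For the second event, (6) lets us replace $\varphi'$ by $\varphi_{z',\xi}$ at a cost of $1/100$. This flow is independent of $\Gamma_1$, so the same bound applies. $\square$

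### 4.2. GENERAL GAMES

Let $k=4m$. We build a game with $k$ pairs of players, and write $(y_j,y_j')$ for the actions of the $j$th pair. Put $\delta_j=y_j-y_j'$, and call the pair *split* if $\delta_j\ne0$. Let $q(y)$ be the number of split pairs. If $q(y)\ge m$, let $\sigma(y)\in\Sigma$ consist of the first $m$ nonzero numbers $\delta_j$.

Given a flow $\varphi$, define $\tau_j(y)$ as follows. List the nonzero $\delta_l$ with $l\neq j$ in order of their indices, and let $r-1$ be the number of them with $l<j$.

- If the list has fewer than $m-1$ entries, or if $r>m$, put $\tau_j(y)=0$.
- Otherwise, insert $+1$ at position $r$ among the first $m-1$ entries. This gives a vertex $\sigma\in\Sigma$, and we put $\tau_j(y)=\varphi(\sigma,\sigma^r)$.

Note that $\tau_j$ does not depend on the actions of pair $j$. The *base game* gives the two players of this pair the losses

$$\mathbf 1\{y_j=y_j'\}+(k+1)\,y_j\tau_j(y)\qquad\text{and}\qquad\mathbf 1\{y_j=y_j'\}-(k+1)\,y_j'\tau_j(y).$$

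We rescale the losses to $[0,1]$ later. Let $f^0$ be the function (1) of the base game.

For $s\in\{0,1\}^k$, let $x(s)$ be the profile in which both players of pair $j$ play $s_j$. Let $e_s(y)$ be the number of pairs with $y_j=y_j'\ne s_j$.

**Lemma 4.2.** *For every pure profile $y$,*

$$-f^0(y,x(s))=2e_s(y)-q(y)+\begin{cases}(k+1)\operatorname{div}\varphi(\sigma(y)),&q(y)\ge m,\\0,&q(y)<m.\end{cases}$$

*Proof.* The left side is the sum of the gains that the players obtain by switching, one at a time, to their actions in $x(s)$. Consider first the indicator terms. A pair with $y_j=y_j'=s_j$ contributes $0$, a pair with $y_j=y_j'\neq s_j$ contributes $2$, and a split pair contributes $-1$.

The remaining terms of pair $j$ contribute
$$(k+1)\tau_j(y)\big[(y_j-s_j)-(y_j'-s_j)\big]=(k+1)\delta_j\tau_j(y).$$
If $q(y)<m$, then $\tau_j(y)=0$ for every split pair. Suppose that $q(y)\ge m$ and that $j$ is the $r$th split pair. For $r>m$ we have $\tau_j(y)=0$. For $r\le m$, antisymmetry gives $\delta_j\tau_j(y)=\varphi(\sigma(y),\sigma(y)^r)$. Summing over $r$ completes the proof. $\square$

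Now take $\varphi=\varphi_{z,\xi}$, choose $s$ uniformly and independently, and put $x^*=x(s)$. Define

$$Z_1=\{y:q(y)\ge m,\ \sigma(y)=z\},\qquad Z_2=\{y:q(y)<m,\ e_s(y)<m/2\}.$$

At each $y\in Z_1\cup Z_2$, add $R=(k+1)2^m$ to the loss of every player whose action in $y$ differs from its action in $x^*$. By (5), all losses are now integers of absolute value at most
$$1+(4m+1)(400m^3+1)2^m\le\Lambda:=2000m^42^m.$$
Finally apply the map $\ell\mapsto(\ell+\Lambda)/(2\Lambda)$ to all losses, and call the result $G$.

**Lemma 4.3.** *The game $G$ has margin $\gamma_m:=1/(4000m^42^m)$ at $x^*$.*

*Proof.* We work before rescaling. The loss of a player who plays as in $x^*$ is never modified. Hence
$$-f(y,x^*)=-f^0(y,x^*)+R\,d(y,x^*)\,\mathbf 1\{y\in Z_1\cup Z_2\}.$$
Let $y\ne x^*$ and apply Lemma 4.2 and (5).

- If $q(y)\ge m$ and $y\notin Z_1$, the right side is at least $-k+(k+1)=1$.
- If $q(y)<m$ and $y\notin Z_2$, it is at least $m-(m-1)=1$.
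- If $y\in Z_1\cup Z_2$, it is at least $-k+(k+1)(1-2^m)+R=1$.

Division by $2\Lambda$ gives the claim. $\square$

**Theorem 4.4.** *Let $m\ge2$, $n\ge8m$ and $\epsilon\le\epsilon_m:=1/(128000\,m^52^m)$. Suppose that a randomized algorithm makes at most $N$ queries and, for every $n$-player game with margin $\gamma_m$, returns an $\epsilon$-answer with probability at least $1/2$. Then*

$$N\ge\frac{2^m}{30m^2}.$$

*Proof.* We have $\epsilon_m=\gamma_m/(4\cdot8m)$. By Lemmas 3.3 and 4.3, it suffices to bound the probability that a deterministic algorithm with $N$ queries finds $x^*$ in $G$.

Run the algorithm on the base game, rescaled in the same way, and stop it after $N$ queries. This run is independent of $s$. It coincides with the run on $G$ unless it queries a point of $Z_1\cup Z_2$.

A query $y$ to the base game can be answered with $k$ probes of $\varphi$, one for each $\tau_j(y)$. When $q(y)\ge m$, we also probe $\sigma(y)$. By Lemma 4.1, the run meets $Z_1$ with probability at most
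$$1/100+2(m+1)(4m+1)N2^{-m}.$$

If $q(y)<m$, then $e_s(y)$ is binomial with at least $3m$ trials and success probability $1/2$. Markov's inequality for $5^{-e_s(y)}$ gives
$$\Pr[e_s(y)<m/2]\le5^{m/2}(3/5)^{3m}\le2^{-m}.$$
So the run meets $Z_2$ with probability at most $N2^{-m}$.

Finally, its output equals $x(s)$ with probability at most $2^{-4m}$. Since $2(m+1)(4m+1)+1\le14m^2$ for $m\ge2$, the algorithm succeeds on $G$ with probability at most $0.02+14m^2N2^{-m}$. This is smaller than $1/2$ when $N<2^m/(30m^2)$. $\square$

**Corollary 4.5.** *Consider randomized algorithms that succeed with probability at least $1/2$ on every game with a positive margin, a class in which A1–A4 hold.*

- a) *For small $\epsilon$ and $n\ge8\log_2(1/\epsilon)$, finding an $\epsilon$-answer requires $\Omega(\epsilon^{-1}/\log^7(1/\epsilon))$ queries.*
- b) *Finding the equilibrium requires $\Omega(2^{n/8}/n^2)$ queries, even for losses with $O(n)$ bits.*

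*Proof.* For a), take the largest $m$ with $\epsilon\le\epsilon_m$. Then $m\le\log_2(1/\epsilon)$ and $2^m=\Omega(1/(\epsilon m^5))$. For b), take $m=\lfloor n/8\rfloor$. $\square$

### 4.3. POTENTIAL GAMES

For potential games the lower bound is logarithmic. Theorem 5.3 below shows that it cannot be a power of $1/\epsilon$.

**Theorem 4.6.** *There are constants $c,C>0$ with the following property. Let $\epsilon\le c$ and $n\ge C\ln\ln(1/\epsilon)$. A randomized algorithm that finds an $\epsilon$-answer with probability at least $1/2$ in every $n$-player potential game with a positive margin must make at least $c\ln(1/\epsilon)/(\ln\ln(1/\epsilon))^2$ queries in the worst case.*

*Proof.* Given $N\ge2$, put $H=16(N+1)$, $b=\lceil2\ln(12NH)\rceil$ and $n_0=16b$. We construct an $n_0$-player game for which $N$ queries do not suffice.

*The trajectory.* Divide the players into 16 blocks of size $b$. Draw independent uniform words $w_1,w_2,\dots\in\{0,1\}^b$ and an independent uniform $x^*\in\{0,1\}^{n_0}$. For $1\le t\le H$, let $z_t$ have the word $w_j$ in block $j\bmod16$, for $j=t,\dots,t+15$. Then $d(z_t,z_{t+1})\le b$. Moreover, $z_{t'}$ is uniform and independent of $z_1,\dots,z_t$ whenever $t'\ge t+16$.

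Let $t(y)$ be the largest $t$ with $d(y,z_t)\le2b$, and put $t(y)=1$ if there is none. Define
$$\rho_0(y)=n_0t(y)-d(y,z_{t(y)})\in[0,n_0H].$$
A step from $y$ toward $z_{t(y)}$ does not decrease $t(\cdot)$, and it increases $\rho_0$. If $t(y)<H$, then $d(y,z_{t(y)+1})>2b$, and hence $d(y,z_{t(y)})>b$.

*The game.* Let $D_t(y)$ be the number of coordinates in which $y$ differs from both $z_t$ and $x^*$. Put
$$Z=\{y:D_H(y)\le2b\}\ \cup\ \bigcup_{t<H}\{y:D_t(y)=0,\ d(y,z_t)>b\}.$$
The set $Z$ contains $x^*$ and is closed under steps toward $x^*$. Indeed, such a step does not increase $D_t$, and it increases $d(\cdot,z_t)$ when $D_t=0$.

Let $\rho=\rho_0$ outside $Z$, and $\rho(y)=n_0(H+2)-d(y,x^*)$ on $Z$. Every $y\neq x^*$ has a neighbor that is closer to $x^*$ and has larger $\rho$. This is clear on $Z$. For $y\notin Z$ we have $t(y)<H$, hence $D_{t(y)}(y)>0$, and some step goes toward both $z_{t(y)}$ and $x^*$.

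Put $B=n_0+1$ and $\gamma=B^{-n_0(H+2)}$, and give every player the loss $1-\gamma B^{\rho(y)}$. This is a potential game with losses in $[0,1]$. By (2), for $y\ne x^*$,
$$-f(y,x^*)\ge\gamma\big[(B-1)B^{\rho(y)}-(n_0-1)B^{\rho(y)}\big]\ge\gamma.$$
So the game has margin $\gamma$ at $x^*$.

*The queries.* Consider the run of a deterministic algorithm in which the $j$th query is answered using $\rho_0$, computed from $z_1,\dots,z_{16j}$ only. This run is independent of $x^*$. Its $j$th query $y$ is independent of each $z_t$ with $t\ge16j$. The answer is the true one unless $y\in Z$, or $d(y,z_t)\le2b$ for some $t>16j$. We have:

- $\Pr[d(y,z_t)\le2b]\le e^{-9b/2}$ for $t>16j$, by Hoeffding's inequality;
- $\Pr[D_H(y)\le2b]\le e^{-b/2}$, by the same inequality, since $D_H(y)$ is binomial with $16b$ trials and parameter $1/4$;
- $\Pr[D_t(y)=0,\ d(y,z_t)>b]\le2^{-b}$ for each $t$, since $x^*$ is independent of $(y,z_t)$.

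The two runs therefore differ with probability at most $3NHe^{-b/2}\le1/4$. The algorithm finds $x^*$ with probability at most $1/4+2^{-n_0}<1/2$.

By Lemma 3.3, $N$ queries do not suffice when $n\ge n_0$ and $\epsilon\le\gamma/(4n_0)$. Here $n_0=O(\log N)$ and $N\le\ln(4n_0/\gamma)=O(N\log^2N)$. Taking the largest $N$ with $\epsilon\le\gamma/(4n_0)$ proves the theorem. $\square$

## 5. ALGORITHMS

In this section we assume only A1. Both algorithms look for a cut at a single pure profile and never estimate $T(p)$.

**Algorithm 1**

**Step 1:** (Initialization) Set $\theta=\epsilon/(6n)$ and $P=[\theta,1-\theta]^n$. With $J$ as in Lemma 2.1, set $M=\lceil4n^2\epsilon^{-1}\ln(3J+3)\rceil$.

**Step 2:** (Sampling) Let $p$ be the center of gravity of $P$. Repeat the following $M$ times independently: choose $i$ and $a\in\{0,1\}$ uniformly, draw $y$ from $\mu_{(a,p_{-i})}$, and compute $f(y,\cdot)$.

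**Step 3:** (Cut or stop) If some sample satisfies $f(y,p)>\epsilon/2$, apply this cut and return to Step 2. Otherwise output $p$.

**End**

**Theorem 5.1.** *Under A1, Algorithm 1 makes $O(n^4\epsilon^{-1}\log^2(n/\epsilon))$ queries. With probability at least $2/3$, it returns an $\epsilon$-Nash equilibrium.*

*Proof.* By Lemma 2.1, Step 2 is executed at most $J+1$ times. Each execution takes at most $(n+1)M$ queries.

Suppose that the current $p$ is not an $\epsilon$-Nash equilibrium. Then $f_i(p)-f_i(p')>\epsilon$ for some $p'=(a,p_{-i})$. By (3) and (1),
$$\mathbb E_{Y\sim\mu_{p'}}f(Y,p)=f(p',p)=T_i(p)(p_i-a)=f_i(p)-f_i(p')>\epsilon.$$
Since $f\le n$, a sample from $\mu_{p'}$ is a cut with probability at least $\epsilon/(2n)$. Each sample of Step 2 is therefore a cut with probability at least $\epsilon/(4n^2)$. All $M$ samples fail with probability at most $1/(3J+3)$, and a union bound over the executions completes the proof. $\square$

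For a potential game, rare cuts can be reached by a walk instead of by sampling. Given $p\in[\theta,1-\theta]^n$, let $Q$ be the Markov kernel on $V$ that chooses a player $i$ uniformly and redraws its action with mean $p_i$. By (2), the potential $u$ satisfies

$$(Qu)(y)-u(y)=-f(y,p)/n.\tag{7}$$

Thus $u$ is almost subharmonic at every profile that is not a cut.

**Lemma 5.2.** *If $t_0=\lceil n\ln(2n/\theta)\rceil$, then $Q^{t_0}(y,y')\le2\mu_p(\{y'\})$ for all $y,y'\in V$.*

*Proof.* Let $U$ be the set of players never chosen in $t_0$ steps. Given $U$, the probability of ending at $y'$ is at most $\theta^{-|U|}\mu_p(\{y'\})$. Also,
$$\Pr[U=I]\le(1-|I|/n)^{t_0}\le(\theta/(2n))^{|I|}.$$
Summing over $I$ gives the factor $(1+1/(2n))^n<2$. $\square$

The next algorithm uses a Doob transform of $Q$.

**Algorithm 2**

**Step 1:** (Initialization) Set $\theta=(\epsilon/(100n))^2$, $P=[\theta,1-\theta]^n$, $\kappa=\lceil\log_2(16n/\epsilon)\rceil$ and $H=\kappa t_0$.

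**Step 2:** (Stopping criterion) Let $p$ be the center of gravity of $P$. Draw eight independent profiles from $\mu_p$, and let $\bar y$ be one with the largest potential. If $\bar y$ is an $\epsilon$-Nash equilibrium, output it and stop. Otherwise set $v=\max\{u-u(\bar y),0\}$ and take a neighbor $Y_0$ of $\bar y$ with $v(Y_0)>\epsilon$.

**Step 3:** (Search for a cut) For $j=0,\dots,H-1$:

- if $f(Y_j,p)>3n\theta$, apply this cut and return to Step 2;
- otherwise, if $v(Y_j)<\epsilon/16$, return to Step 2;
- otherwise, draw $Y_{j+1}=y$ with probability $Q(Y_j,y)v(y)/(Qv)(Y_j)$.

If the loop ends, return to Step 2.

**End**

The transitions are well defined because $Q(y,y)>0$. A difference of two values of $u$ is obtained by adding loss differences along a path. Hence Step 2 takes $O(n)$ queries, and so does each iteration of Step 3.

**Theorem 5.3.** *For a potential game satisfying A1, Algorithm 2 stops almost surely and returns a pure $\epsilon$-Nash equilibrium. Its expected number of queries is $O(n^3\log^3(n/\epsilon))$.*

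*Proof.* Call one pass through Steps 2 and 3 an *attempt*. We show that, given the past, an attempt stops or applies a cut with probability at least $1/2$.

Put $X=100n/\epsilon\ge100$. Then $t_0\le3n\ln X$ and $\kappa\le1.5\ln X$, so
$$96\,\theta H\le\epsilon\,\frac{4.32\ln^2X}{X}\le\epsilon.$$
If $y$ is not a cut and $v(y)\ge\epsilon/16$, then (7) gives

$$(Qv)(y)\ge(Qu)(y)-u(\bar y)\ge v(y)-3\theta\ge\Big(1-\frac1{2H}\Big)v(y).\tag{8}$$

Consider a path $y_0=Y_0,y_1,\dots,y_j$ with $j\le H$ that Step 3 can follow. The ratios of $v$ telescope, and $(1-1/(2H))^H\ge1/2$. By (8), the probability of this path is at most

$$\frac{2v(y_j)}{\epsilon}\prod_{l<j}Q(y_l,y_{l+1}).\tag{9}$$

Let $W=\{y:v(y)>0\}$. Let $\lambda$ be the smallest value of $u$ with $\mu_p\{u>\lambda\}\le1/4$, so that $\mu_p\{u\ge\lambda\}>1/4$. The event $\mu_p(W)>1/4$ requires all eight samples to have potential below $\lambda$. Its probability is less than $(3/4)^8<1/8$.

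Assume now that $\mu_p(W)\le1/4$. Step 3 can end without a cut in two ways.

- It reaches a profile with $v<\epsilon/16$. No such path is an initial part of another, so their $Q$-probabilities add up to at most one. By (9), this event has probability at most $1/8$.
- It completes $H=\kappa t_0$ steps. All such paths stay in $W$. By Lemma 5.2, their $Q$-probabilities add up to at most $(2\mu_p(W))^\kappa\le2^{-\kappa}$. Since $v\le n$, (9) bounds the probability of this event by $2n2^{-\kappa}/\epsilon\le1/8$.

An attempt therefore fails with probability at most $3/8$. By Lemma 2.1, the expected number of attempts is at most $2(J+1)=O(n\log(n/\epsilon))$. Each attempt takes $O(nH)=O(n^2\log^2(n/\epsilon))$ queries, and the output is verified in Step 2. $\square$

By Lemma 3.2 b), if the game has margin $\gamma$, either algorithm with $\epsilon=\gamma/(4n)$ identifies the equilibrium exactly whenever it succeeds.

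## 6. FINAL COMMENTS

For games with two actions per player, a Minty solution removes the exponential cost of finding Nash equilibria at constant accuracy. It does not give a query cost polynomial in $n$ and $\log(1/\epsilon)$, even together with A4. The exponent of $1/\epsilon$ is exactly one when $n$ is of order $\log(1/\epsilon)$ and at least $8\log_2(1/\epsilon)$. For potential games, which contain the additive games of [10], the cost is polynomial in $n$ and $\log(1/\epsilon)$, and no bound polynomial in $n$ alone is possible by the construction in Theorem 4.6.

We have counted only queries, not the arithmetic needed to compute centers of gravity; see [4] for approximating such centers efficiently. We have not determined the optimal powers of $n$ and $\log(1/\epsilon)$, nor whether the exponent $1/8$ in Corollary 4.5 b) can be raised to one.
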